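# An Asymptotically Tight Tradeoff for the Metric Capacitated k-Median Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many facilities a polynomial-time algorithm must open to come within a factor $1+\varepsilon$ of the best solution with $k$ facilities. For the metric $k$-median problem with arbitrary hard capacities and splittable demands, we give a randomized algorithm that violates no capacity and opens $(\ln(2/\varepsilon)+o(1))k$ facilities, where $o(1)$ tends to zero with $\varepsilon$. Korupolu, Plaxton, and Rajaraman used $(5+5/\varepsilon)k$ facilities for uniform capacities, and later greedy methods use $(\ln(1/\varepsilon)+O(1))k$. By a standard reduction, no blowup below $\ln(2/\varepsilon)$ is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even without capacities. Under this assumption, our bound is optimal as $\varepsilon\to0$, including its additive constant.

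## 1 Introduction

Imagine that a health authority plans to build $k$ clinics, and that each available site can accommodate a limited number of patients. Finding the plan that minimizes the total travel of the patients is intractable. The authority will therefore accept a plan with almost as little travel, and will build extra clinics to get one. How many does it need? Do the limits on the sites force it to build more than it otherwise would?

These are questions about the *metric capacitated $k$-median problem*, defined in Section 2. Following Korupolu, Plaxton, and Rajaraman [13], we call a polynomial-time algorithm an *$(a,b)$-approximation* if it opens at most $bk$ facilities and pays at most $a$ times the optimal cost for $k$ facilities. Unless we say otherwise, demands are splittable and capacities must be respected exactly.

The relevant earlier results are these. (i) For uniform capacities, local search gives a $(1+\varepsilon,5+5/\varepsilon)$-approximation [13, Theorem 8.1 and Corollary 8.6]. (ii) For uniform capacities, Aardal et al. [1] gave a $(7+\varepsilon,2)$-approximation, and Grover et al. [10] gave a $(5+\varepsilon,3)$-approximation. (iii) For arbitrary capacities, Dai and Li [6] gave an $(O(\varepsilon^{-5}),1+\varepsilon)$-approximation. (iv) Closest to our work, Cheng, Mo, and Ding [4, Corollary 6.4] obtained cost $1+\varepsilon$ with $O(k\log(2/\varepsilon))$ facilities for arbitrary capacities.

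A logarithmic blowup can be obtained by adding facilities greedily. Started from an $(a_0,b_0)$-approximation, this method gives a blowup of $b_0+\ln((a_0-1)/\varepsilon)$, up to rounding. On the negative side, the reduction of Guha and Khuller [11] (see also [12]) rules out $a<1+2e^{-b}$. The greedy bound stays a fixed distance above this limit, however small $\varepsilon$ is, unless the starting algorithm is itself optimal. Without capacities, a recent preprint [16] supplies an essentially optimal start, namely a $(1+2/e+\varepsilon,1)$-approximation. With capacities, we know of no such algorithm for any $b_0$.

We close this gap as $\varepsilon\to0$. For arbitrary hard capacities and every $\varepsilon\in(0,1/2]$, we give a randomized $(1+\varepsilon,b)$-approximation with

$$b=\ln\frac2\varepsilon+O\!\left(\frac{\ln\ln(2/\varepsilon)}{\ln(2/\varepsilon)}\right).\tag{1}$$

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio achievable with $bk$ facilities is $1+(2+o(1))e^{-b}$ as $b\to\infty$, with or without capacities. The constant hidden in (1) is large, so the improvement concerns small $\varepsilon$. We claim no improvement for small blowups, or for facility location with general opening costs. Table 1 lists the bounds.

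| *Capacities* | *Cost* | *Blowup in $k$* | *Reference* |
|---|---|---|---|
| uniform | $1+\varepsilon$ | $5+5/\varepsilon$ | [13] |
| arbitrary | $1+\varepsilon$ | $O(\log(2/\varepsilon))$ | [4] |
| arbitrary | $1+\varepsilon$ | $\ln(1/\varepsilon)+O(1)$ | greedy additions, as in [4] |
| arbitrary | $1+\varepsilon$ | $\ln(2/\varepsilon)+o(1)$, randomized | this paper |
| none | $1+\varepsilon$ | at least $\ln(2/\varepsilon)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ | [7, 11, 12] |

Table 1: Bounds for the metric $k$-median problem with splittable demands.

To reach (1), we cannot afford to open a starting solution. We instead *rent* its capacity, at prices that cover the cost of later moving the demand elsewhere. With rent included, the initial cost is about three times the optimum. Sampling $tk$ facilities from a fractional solution then reduces the relative excess from $2$ to $2e^{-t}$. The difficulty is to move the demand still on rented capacity, since the sampled facilities may be full. We make room by mixing in a small multiple of assignments that use only a few of the samples. This works if little demand remains on rented capacity, and we show that this is so unless the plain greedy method has already succeeded.

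Several ingredients come from earlier work. Combining a backup of cost three with random sampling is the idea of Chudak and Shmoys [5] for uncapacitated facility location; see also [3]. Our two path decompositions adapt Appendices A and B of [13], and we use the filtering of Lin and Vitter [15]. Our cutting planes are Wolsey's submodular covering inequalities [19]. Rounding that either succeeds or returns a cut was applied to capacitated problems in [2, 14], and Dai and Li [6] derive their cuts from instances with penalties.

Section 2 fixes notation, and Section 3 treats greedy additions. Section 4 sets the rental prices. Section 5 proves the main theorem and the lower bound, and Section 6 covers unsplittable demands. Two proofs are postponed to Appendices A and B.

## 2 The Capacitated k-Median Problem

We are given a set $F$ of facilities with capacities $u_i>0$, a set $N$ of clients with demands $d_j>0$, and an integer $k\le|F|$. The distances $c_{ij}$ on $F\cup N$ are nonnegative and symmetric, and obey the triangle inequality. We regard $F$ and $N$ as disjoint, allowing distance zero, and put $n=|F|+|N|$. After scaling, all the data are integers.

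An *assignment* is a vector $z\ge0$ with $\sum_{i\in F}z_{ij}=d_j$ for each client $j$. Its *load* at $i$ is $z(i)=\sum_j z_{ij}$, and its *shipping cost* is $c(z)=\sum_{i,j}c_{ij}z_{ij}$. For $S\subseteq F$, let $C(S)$ be the least shipping cost of an assignment with load at most $u_i$ at each $i\in S$ and zero elsewhere. This is a transportation problem, so $C(S)$ is computable in polynomial time and is an integer or $\infty$.

Let $S^*$ minimize $C$ among sets of at most $k$ facilities. We assume $C(S^*)<\infty$. We also assume $k\ge2$, since $k=1$ is solved by enumeration. Capacities are *hard*: each facility can be opened only once.

Throughout, $t$ is a rational number larger than a suitable absolute constant, and $O(\cdot)$ hides only absolute constants. We fix rationals $\kappa$ and $\mu$ with

$$\kappa=\frac{120\lceil\ln t\rceil}{t}\le\frac14,\qquad t^6e^{-t}\le\mu\le2t^6e^{-t}<1.\tag{2}$$

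We work with a positive guess $\Gamma\ge C(S^*)$, which is chosen in Section 5.4. We write $\alpha^+=\max(\alpha,0)$ and $S+i=S\cup\{i\}$.

## 3 The Greedy Paradigm

A *rental system* is a set $G\subseteq F$ together with a limit $\ell_s\in(0,u_s]$ and a unit price $\pi_s\ge0$ for each $s\in G$. Given such a system, define

$$h(S)=\min_z\Big(c(z)+\sum_{s\in G-S}\pi_sz(s)\Big).$$

The minimum is over assignments with load at most $u_i$ at each $i\in S$, at most $\ell_s$ at each $s\in G-S$, and zero elsewhere. The function $h$ is nonincreasing and computable in polynomial time. If $G$ is empty, then $h=C$.

The next lemma extends Lemma 8.2 of [13] to rented capacity.

**Lemma 3.1 (Adding a Facility)** *If $h(S)$ and $C(Q)$ are finite, then*
$$\sum_{i\in Q}\big(h(S)-h(S+i)\big)\ge h(S)-C(Q).$$

**Proof:** See Appendix A. ■

A *greedy step* replaces $S$ by a set $S+i$ that minimizes $C(S+i)$ over $i\in F$. By Lemma 3.1 with $G=\emptyset$, for every feasible $Q$ and every $m\ge|Q|$, such a step satisfies

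$$C(S+i)-C(Q)\le(1-1/m)\big(C(S)-C(Q)\big).\tag{3}$$

(If the right side is negative, this follows from monotonicity.)

### 3.1 Finding an Initial Solution

We use the following result of Pál, Tardos, and Wexler [17]. Metric facility location with opening costs, arbitrary hard capacities, and splittable demands has a polynomial-time $(9+\delta)$-approximation for each fixed $\delta>0$. We take $\delta=1$.

**Lemma 3.2 (Initial Solution)** *In polynomial time we can find sets $T$ and $T'$, each of at most $tk$ facilities, such that:*

*(i) $C(T)\le(1+20e^{22-t})\Gamma$;*

*(ii) either $C(T')\le\Gamma$, or*
$$C(Q)\ge(1-80te^{22-t})\Gamma\quad\text{for every }Q\subseteq F\text{ with }|Q|\le2tk.\tag{4}$$

**Proof:** Apply [17] with every opening cost equal to $\Gamma/k$. The optimum of that instance is at most $2\Gamma$. We therefore get at most $20k$ facilities, with shipping cost at most $20\Gamma$.

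Let $T$ be the result of $\lfloor(t-21)k\rfloor\ge(t-22)k$ greedy steps from this set. Equation (3) with $Q=S^*$ and $m=k$ gives (i).

Let $T'$ be the result of $k$ further steps, and let $Q$ be feasible with $|Q|\le2tk$. Equation (3) with $m=2tk$ gives
$$C(T')\le(1-\gamma)C(T)+\gamma C(Q),\qquad\text{where }\gamma=1-\Big(1-\frac1{2tk}\Big)^k\ge\frac1{4t}.$$
If $C(T')>\Gamma$, then (i) implies $\gamma(\Gamma-C(Q))\le20e^{22-t}\Gamma$, and (4) follows. ■

If $C(T')\le\Gamma$, then $T'$ is as good as the solution we seek. We therefore assume (4) in Sections 4 through 5.3.

## 4 Preliminaries for the Rounding

Let $(x,y)$ satisfy the natural relaxation, in which $x$ is an assignment and

$$x_{ij}\le d_jy_i,\qquad x(i)\le u_iy_i,\qquad0\le y_i\le1,\qquad\sum_iy_i\le k,\qquad c(x)\le\Gamma.\tag{5}$$

Let $B=\{i\in F:y_i\ge4/t\}$ and $L=F-B$. We will open all of $B$ and sample from $L$.

The next lemma decides which capacity to rent, and prepares a route along which demand can leave each rented facility. The demand first travels to an *anchor*, which is a client or a member of $B$. It then continues to a facility of $L$ near that anchor.

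**Lemma 4.1 (Backup Allocation)** *In polynomial time we can compute:*

- *a set $G\subseteq L$ with $|G|\le tk$, and limits $\ell_s\in(0,u_s]$ for $s\in G$;*
- *an assignment $\sigma$ with load $\ell_s$ at each $s\in G$, at most $u_b$ at each $b\in B$, and zero elsewhere;*
- *a set of anchors $A\subseteq N\cup B$, with sizes $D_a>0$, radii $r_a\ge0$, and numbers $\varphi_{ai}\ge0$ for $i\in L$;*
- *for each $s\in G$, a probability distribution $(q_{sa})_{a\in A}$.*

*With $\rho_s=\sum_aq_{sa}(c_{sa}+r_a)$, these satisfy the following properties.*

- *P1. For each anchor $a$, we have $\sum_i\varphi_{ai}=\kappa D_a$, and $c_{ai}\le r_a$ whenever $\varphi_{ai}>0$.*
- *P2. For each $i\in L$, we have $\sum_a\varphi_{ai}\le2u_iy_i$. If $a$ is a client, then $\varphi_{ai}\le D_ay_i$.*
- *P3. For each anchor $a$, we have $\sum_s\ell_sq_{sa}\le D_a$.*
- *P4. $c(\sigma)+\sum_s\ell_s\rho_s\le(3+9\kappa)\Gamma$.*

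**Proof:** See Appendix B. ■

The following weights measure how much the rented facilities depend on an anchor $a$, and on a facility $i\in L$:
$$w_a=\sum_{s\in G}q_{sa},\qquad v_i=\sum_{a\in A}w_a\frac{\varphi_{ai}}{\kappa D_a}.$$
By P1, $\sum_iv_i=\sum_aw_a=|G|\le tk$. We set the prices to

$$\pi_s=\frac{\rho_s}{1-\kappa}+\frac{\Gamma}{t^2k}\cdot\frac{1+v_s}{\ell_s}.\tag{6}$$

The first term pays for moving demand away from $s$. The second is a small surcharge that lets us bound how much rented capacity is used.

From now on $h$ refers to this rental system, and $g(S)=(h(S)-\Gamma)^+$ for $S\supseteq B$. The assignment $\sigma$ and P4 give $h(B)\le(3+9\kappa)\Gamma/(1-\kappa)+2\Gamma/t$. Hence

$$g(B)\le(2+17\kappa)\Gamma.\tag{7}$$

**Lemma 4.2 (Valid Cuts)** *For every $S\supseteq B$, the indicator vector of $S^*$ satisfies the following linear inequality in the variables $Y_i$:*
$$\sum_{i\in F}\big(g(S)-g(S+i)\big)Y_i\ge g(S).\tag{8}$$

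**Proof:** All the coefficients are nonnegative. If $g(S+i)=0$ for some $i\in S^*$, that term alone equals $g(S)$. Otherwise $g=h-\Gamma$ on $S$ and on each $S+i$ with $i\in S^*$. The claim then follows from Lemma 3.1 and $C(S^*)\le\Gamma$. ■

## 5 Capacitated k-Median with Splittable Demands

**Theorem 5.1** *There is an absolute constant $\beta_0$ such that, for every $\beta\ge\beta_0$, the metric $k$-median problem with arbitrary hard capacities and splittable demands has a randomized algorithm with the following guarantee. It runs in time polynomial in the input size and $e^\beta$, and returns a feasible set $S$ with $|S|\le\beta k$. With probability at least $1-2^{-n}$,*
$$C(S)\le\Big(1+\Big(2+O\Big(\frac{\ln\beta}{\beta}\Big)\Big)e^{-\beta}\Big)C(S^*).$$

We first describe a random *trial* that tries to round a solution $(x,y)$ of (5). Its analysis has three stages. Lemma 5.2 shows that sampling reduces $g$ at the required rate. Lemma 5.3 shows that the rent pays for dropping the rented facilities that we do not open. Lemma 5.4 shows that we open few of them.

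Write $y(B)=\sum_{b\in B}y_b$ and put $k'=k-y(B)/2$. Then $k'\ge k/2\ge1$ and $\sum_{i\in L}y_i\le k'$. A *draw* selects each $i\in L$ with probability $y_i/k'$, and selects nothing with the remaining probability. A trial has five steps.

1. Make $\lfloor tk'\rfloor$ independent draws. Split the sequence into ten *blocks* of $\lceil\sqrt t\,k'\rceil$ draws each, followed by a *tail*, which has at least $tk'/2$ draws. Let $S_0$ consist of $B$ and all the drawn facilities. For $1\le l\le10$, let $S_l$ consist of $B$ and the facilities drawn in block $l$. Let $R$ be the set drawn in the tail.

2. Test (8) at $Y=y$ for every set $S$ that consists of $B$ and a prefix, possibly empty, of the whole sequence or of one block. If an inequality is violated, return it as a *cut*.

3. For $0\le l\le10$, compute an assignment $z^l$ attaining $h(S_l)$, by a fixed deterministic rule. Its *rented part* $\zeta^l$ is its restriction to the facilities of $G-S_l$. Put
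$$z=(1-\mu)z^0+\frac\mu{10}\sum_{l=1}^{10}z^l,\qquad\zeta=(1-\mu)\zeta^0+\frac\mu{10}\sum_{l=1}^{10}\zeta^l.$$
Call $i\in L$ *crowded* if $z^l(i)>u_i/2$ for all $l=1,\dots,10$.

4. The *offer* of $i\in L$ to an anchor $a$ is $o_{ai}=\varphi_{ai}/y_i$, or zero if $y_i=0$. For each anchor $a\in B$ that has an offer larger than $D_a$ from an uncrowded facility, choose one such facility. Let $P$ be the set chosen. The uncrowded members of $R\cup P$ are the *receivers*. An anchor $a$ is *served* if its offers from receivers total at least $D_a$.

5. Call $s\in G$ *droppable* if
$$\sum_{a\text{ not served}}q_{sa}\le\kappa\qquad\text{and}\qquad\zeta(s)\le\frac{\mu\ell_s}{80}.\tag{9}$$
Let $H$ be the set of members of $G$ that are not droppable. Return $S_0\cup P\cup H$.

For the analysis, the objects in steps 3 to 5 are defined for every outcome of the draws. Let $I$ be the indicator of the event that step 2 finds no cut.

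### 5.1 Sampling Facilities

**Lemma 5.2 (Sampling Facilities)** *We have $\mathbf E[I\,g(S_0)]\le e^{-t}g(B)$, and $\mathbf E[I\,g(S_l)]\le e^{-\sqrt t}g(B)$ for $1\le l\le10$.*

**Proof:** Consider the whole sequence, or one block. Let $V_p$ consist of $B$ and its first $p$ draws. Let $I_p$ indicate that $y$ satisfies (8) for $V_0,\dots,V_{p-1}$, with $I_0=1$.

The first $p-1$ draws determine $I_p$. If $I_p=1$, the conditional expectation of $g(V_p)$ is
$$g(V_{p-1})-\sum_{i\in L}\frac{y_i}{k'}\big(g(V_{p-1})-g(V_{p-1}+i)\big)\le\Big(1-\frac1{k'}\Big)g(V_{p-1}).$$
(The terms of (8) with $i\in B$ vanish.) Since $I\le I_p\le I_{p-1}$, induction gives $\mathbf E[I\,g(V_p)]\le(1-1/k')^pg(B)$. This proves the bound for a block.

For the whole sequence, put $\theta=1/k'\le1$, so that $p\ge t/\theta-1$. We have $1-\theta\le e^{-\theta-\theta^2/2}$, and $(t/\theta-1)(\theta+\theta^2/2)\ge t$ for $t\ge3$. ■

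### 5.2 Dropping the Rented Facilities

**Lemma 5.3 (Dropping Facilities)** *Let $X=g(S_0)+\frac\mu{10}\sum_{l=1}^{10}g(S_l)$. Then $C(S_0\cup P\cup H)\le\Gamma+X$.*

**Proof:** Each $z^l$ respects the capacities $u_i$, and hence so does $z$. Moreover, every uncrowded $i\in L$ has $z(i)\le u_i-\mu u_i/20$. By linearity,

$$c(z)+\sum_{s\in G}\pi_s\zeta(s)=(1-\mu)h(S_0)+\frac\mu{10}\sum_{l=1}^{10}h(S_l)\le\Gamma+X.\tag{10}$$

We modify $z$ as follows. For each droppable $s$ and each client $j$, withdraw the amount $\zeta_{sj}\le z_{sj}$ from $s$. Divide it among the served anchors in proportion to $q_{sa}$. Divide the demand that reaches an anchor $a$ among the receivers in proportion to $o_{ai}$, and assign it to them.

*Only open facilities are used.* Suppose $s\notin S_0$ has positive load in $z$. Then $s\in G-S_l$ for every $l$, so $z(s)=\zeta(s)$. Either $s\in H$, or all of this load is withdrawn. The receivers lie in $S_0\cup P$.

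*Capacities are respected.* By (9) and P3, the demand reaching a served anchor $a$ is at most
$$\sum_s\frac{\mu\ell_s}{80}\cdot\frac{q_{sa}}{1-\kappa}\le\frac{\mu D_a}{40}.$$
Its offers from receivers total at least $D_a$, so it passes at most $\mu o_{ai}/40$ to receiver $i$. By P2, $\sum_ao_{ai}\le2u_i$. Thus $i$ gains at most $\mu u_i/20$, and it has that much room because it is uncrowded.

*The rent covers the cost.* By P1 and the triangle inequality, moving a unit from $s$ through $a$ adds at most $c_{sa}+r_a$ to its shipping cost. The average increase per unit withdrawn from $s$ is therefore at most $\rho_s/(1-\kappa)\le\pi_s$. The lemma now follows from (10). ■

### 5.3 Counting the Open Facilities

**Lemma 5.4 (Counting Facilities)** *We always have $|S_0\cup P|\le tk$. Furthermore, $\mathbf E[I\,|H|]=O(k/t^3)$.*

The first assertion follows from $|P|\le|B|\le t\,y(B)/4$, which gives

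$$|S_0\cup P|\le2|B|+tk'\le tk.\tag{11}$$

For the second, we need one claim for each condition in (9). Define
$$U_l=\sum_{s\in G}(1+v_s)\frac{\zeta^l(s)}{\ell_s}.$$

**Claim 5.5** *We have $\mathbf E[I\,U_0]=O(t^3e^{-t}k)$, and $\mathbf E[I\,U_l]=O(t^2e^{-\sqrt t}k)$ for $1\le l\le10$.*

**Proof:** The assignment $z^l$ is feasible for $S_0\cup G$, which has at most $2tk$ members by (11). Equation (4) therefore gives $c(z^l)\ge(1-O(te^{-t}))\Gamma$. By (6),
$$\frac{\Gamma}{t^2k}U_l\le h(S_l)-c(z^l)\le g(S_l)+O(te^{-t})\Gamma.$$
Now apply Lemma 5.2 and (7). ■

**Claim 5.6** $\mathbf E\big[I\sum_{a\text{ not served}}w_a\big]=O(k/t^4)$.

**Proof:** We first bound the weight of the crowded facilities. Suppose $i$ is crowded and is not drawn in block $l$. Then $i\in G-S_l$ and $\zeta^l(i)>u_i/2\ge\ell_i/2$. Hence
$$\sum_{i\text{ crowded}}v_i\le\sum_{i\text{ drawn in every block}}v_i+2\sum_{l=1}^{10}U_l.$$
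A given $i\in L$ is drawn in a given block with probability at most $2\sqrt t\,y_i\le8/\sqrt t$, and the blocks are independent. The first sum on the right thus has expectation at most $tk(8/\sqrt t)^{10}$. With Claim 5.5, this gives

$$\mathbf E\Big[I\sum_{i\text{ crowded}}v_i\Big]=O(k/t^4).\tag{12}$$

Call an anchor $a$ *blocked* if $\sum_{i\text{ crowded}}\varphi_{ai}>\kappa D_a/2$. By the definition of $v_i$,
$$\sum_{a\text{ blocked}}w_a\le2\sum_{i\text{ crowded}}v_i,$$
so (12) accounts for the blocked anchors.

Now condition on the ten blocks. This fixes the crowded facilities, the blocked anchors, and $P$, and leaves the distribution of $R$ unchanged. Let $a$ be an anchor that is not blocked.

Suppose first that some uncrowded facility offers $a$ more than $D_a$. Then $a\in B$ by P2, and a member of $P$ serves $a$.

Otherwise $\alpha_i=o_{ai}/D_a$ lies in $[0,1]$ for every uncrowded $i\in L$. Let $Z$ be the sum of $\alpha_i$ over the uncrowded members of $R$. The anchor is served if $Z\ge1$. Since $ty_i/2<2$,
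$$p_i:=\Pr[i\in R]\ge1-e^{-ty_i/2}\ge ty_i/6.$$
As $a$ is not blocked, P1 gives $\sum_{i\text{ uncrowded}}p_i\alpha_i\ge\kappa t/12$.

The occupancy numbers of independent draws are negatively associated [8]. In particular, for nonnegative nonincreasing functions of distinct occupancy numbers, the expectation of the product is at most the product of the expectations. Using $1-e^{-\alpha}\ge\alpha/2$ on $[0,1]$, we obtain
$$\Pr[Z<1]\le e\,\mathbf E[e^{-Z}]\le e\prod_{i\text{ uncrowded}}\big(1-p_i(1-e^{-\alpha_i})\big)\le e^{1-\kappa t/24}\le e\,t^{-5}.$$
Since $\sum_aw_a\le tk$, the unblocked anchors also contribute $O(k/t^4)$. ■

**Proof of Lemma 5.4:** At most $\kappa^{-1}\sum_{a\text{ not served}}w_a$ members of $G$ violate the first condition in (9). The number that violate the second is at most
$$\frac{80}\mu\sum_{s\in G}\frac{\zeta(s)}{\ell_s}\le\frac{80}\mu U_0+8\sum_{l=1}^{10}U_l.$$
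Multiply both bounds by $I$ and take expectations. By Claims 5.5 and 5.6, together with $\kappa\ge1/t$ and $\mu\ge t^6e^{-t}$, each result is $O(k/t^3)$. ■

### 5.4 Proof of Theorem 5.1

Choose a rational $t$ between $\beta-3/\beta$ and $\beta-2/\beta$, so that $t+1/t\le\beta$. Call a set $S$ *good* if
$$|S|\le(t+1/t)k\qquad\text{and}\qquad C(S)\le\big(1+(2+18\kappa)e^{-t}\big)\Gamma.$$
If $C(T')\le\Gamma$, then $T'$ is good. Otherwise (4) holds, and we proceed as follows.

*One trial.* By Lemma 5.2, (2), and (7),
$$\Big(1+\frac1t\Big)\mathbf E[IX]\le\Big(1+\frac1t\Big)\big(1+2t^6e^{-\sqrt t}\big)(2+17\kappa)e^{-t}\Gamma\le(2+18\kappa)e^{-t}\Gamma.$$
By Markov's inequality, $IX$ exceeds the right side with probability at most $1-1/(t+1)$. By Lemma 5.4, $I|H|$ exceeds $k/t$ with probability $O(t^{-2})$. If neither event occurs, then either $I=0$, or Lemma 5.3 and (11) show that the returned set is good. Thus a trial returns a cut or a good set with probability at least $1/(2t)$.

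*Using the cuts.* Let $y^*$ be the indicator vector of $S^*$, and let $x^*$ be an integral optimal assignment for $S^*$. The point $(x^*,y^*)$ has polynomial encoding length and satisfies (5). By Lemma 4.2, it satisfies every cut that a trial can return.

Given a strong separation oracle for a nonempty rational polyhedron, and a bound on its encoding length, the ellipsoid method finds a point of the polyhedron in oracle-polynomial time [9, Theorem 6.4.1]. We run it on the polyhedron $\{(x^*,y^*)\}$ and answer a query $(x,y)$ as follows.

- If a constraint of the relaxation (5) fails, return that constraint.
- Otherwise, carry out the construction of Section 4, run a batch of independent trials, and record all the sets they return. If some trial returns a cut, pass it to the ellipsoid method. If none does, stop.

Every answer is a valid separation. If the ellipsoid method finishes, we treat its output $(x^*,y^*)$ as one more query, for which no cut exists. So we stop after polynomially many queries.

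Batches of polynomial size ensure that, with probability at least $1-2^{-n}$, every batch yields a cut or a good set. The last batch yields no cut, so in this event it yields a good set.

*Choosing $\Gamma$.* Put $\xi=2^{-\lceil3t\rceil}\le e^{-2t}$. Try $\Gamma=\frac14(1+\xi)^p$ for $p=0,1,\dots$, ending with the first value above the total demand times the largest distance. Halt each run at the time bound that applies when $\Gamma\ge C(S^*)$. Among all the sets found, including the sets $T'$, output the cheapest with at most $\beta k$ members. The set $T'$ for the last guess is always a feasible candidate.

If $C(S^*)=0$, a good set for $\Gamma=1/4$ has integer cost less than one, and hence cost zero. Otherwise some guess lies between $C(S^*)$ and $(1+\xi)C(S^*)$. A good set for that guess meets the stated bound, because $\kappa=O(\ln\beta/\beta)$ and $e^{-t}=(1+O(1/\beta))e^{-\beta}$. ■

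**Corollary 5.7** *For every $\varepsilon\in(0,1/2]$, the metric $k$-median problem with arbitrary hard capacities and splittable demands has a randomized $(1+\varepsilon,b)$-approximation with $b$ as in (1). Its running time is polynomial in the input size and $1/\varepsilon$.*

**Proof:** Let $K$ be the constant hidden in Theorem 5.1, and put $\lambda=\ln(2/\varepsilon)$. If $\lambda\ge\beta_0$, take $\beta=\lambda+K\ln\lambda/\lambda$. Then
$$\Big(2+\frac{K\ln\beta}\beta\Big)e^{-\beta}\le\varepsilon\Big(1+\frac{K\ln\lambda}{\lambda}\Big)e^{-K\ln\lambda/\lambda}\le\varepsilon.$$
If $\lambda<\beta_0$, use the algorithm for $\lambda=\beta_0$ and enlarge the constant in (1). ■

### 5.5 The Lower Bound

The following argument is that of [11, 12], and we include it for completeness. It uses the theorem of Dinur and Steurer [7] that, for each $\delta>0$, approximating set cover on $m$ elements within $(1-\delta)\ln m$ is NP-hard.

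**Proposition 5.8** *Let $\varepsilon>0$ and $1\le b<\ln(2/\varepsilon)$ be constants. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the metric $k$-median problem has no randomized $(1+\varepsilon,b)$-approximation, even when every capacity equals the total demand.*

**Proof:** Given a set cover instance, guess its optimum $k$. Let the sets be facilities and the uncovered elements be clients of unit demand. A set is at distance 1 from its members and at distance 3 from the other elements. All other distances between distinct points are 2.

The optimal cost equals the number of clients. A $(1+\varepsilon,b)$-approximation thus picks at most $bk$ sets that leave at most an $\varepsilon/2$ fraction of the clients uncovered. Repeating this, with the success probability amplified, covers all $m$ elements with at most $bk\,(1+\ln m/\ln(2/\varepsilon))$ sets. For some $\delta>0$ and all large $m$, this is at most $(1-\delta)k\ln m$. ■

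## 6 Capacitated k-Median with Unsplittable Demands

For unit demands and integer capacities, the transportation problem has an integral optimum. Corollary 5.7 therefore applies without change when each client must be served by a single facility.

For general demands we use the rounding of Shmoys and Tardos [18], as in [13]. In polynomial time, it turns an assignment with loads at most $u_i$ into an unsplittable assignment to the same facilities, with no greater cost and with loads at most $u_i+\max_jd_j$. The splittable optimum is at most the unsplittable optimum. Corollary 5.7 thus gives the following improvement, for small $\varepsilon$, of Theorem 10.2(i) of [13].

**Theorem 6.1 (Unsplittable Demands)** *Suppose that no demand exceeds the smallest capacity. For every $\varepsilon\in(0,1/2]$, the metric capacitated $k$-median problem with unsplittable demands has a randomized $(1+\varepsilon,b)$-approximation, with $b$ as in (1), that loads each facility to at most twice its capacity.* ■

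## A Rented Capacity: Adding a Facility

**Proof of Lemma 3.1:** Let $z$ attain $h(S)$, and let $z^*$ attain $C(Q)$. Put $p_i=\pi_i$ for $i\in G-S$, and $p_i=0$ otherwise.

Form a flow with an arc $i\to j$ of value $(z_{ij}-z^*_{ij})^+$ and an arc $j\to i$ of value $(z^*_{ij}-z_{ij})^+$ for each facility $i$ and client $j$. Flow is conserved at the clients, and facility $i$ has net outflow $z(i)-z^*(i)$. Decompose the flow into cycles, and into paths from facilities of positive net outflow to facilities of negative net outflow. Every path ends in $Q$.

To *augment* along a path or cycle of value $f$, subtract $f$ from $z_{ij}$ on its arcs $i\to j$, and add $f$ to $z_{ij}$ on its arcs $j\to i$. Augmenting along any subfamily yields an assignment whose load at each $i$ lies between $z(i)$ and $z^*(i)$.

The *gain* of a cycle is the resulting decrease in shipping cost. The gain of a path of value $f$ that starts at $i$ is the decrease in shipping cost plus $fp_i$. The total gain is
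$$c(z)-c(z^*)+\sum_ip_i\big(z(i)-z^*(i)\big)^+.$$
Since $p_i=0$ on $S$ and $z^*(i)=0$ outside $Q$, it follows that

$$h(S)-C(Q)\le(\text{total gain})+\sum_{i\in Q-S}p_iz(i).\tag{13}$$

Augmenting along one cycle, or one path that ends in $S$, preserves feasibility for $h(S)$ and lowers the objective by its gain. By the optimality of $z$, these gains are nonpositive.

For $i\in Q-S$, augment $z$ along all the paths that end at $i$. The result is feasible for $h(S+i)$, where no rent is due at $i$. Thus $h(S)-h(S+i)$ is at least $p_iz(i)$ plus the gains of these paths. Summing over $i\in Q-S$ and applying (13) proves the lemma. ■

## B Rented Capacity: The Backup Allocation

We prove Lemma 4.1 by first routing demand from the rented facilities to clients, and then from clients to anchors. Let $e_j=\sum_{i\in L}x_{ij}$. Split the cost of $x$ into
$$c_B=\sum_{b\in B}\sum_jc_{bj}x_{bj}\qquad\text{and}\qquad c_L=\sum_{i\in L}\sum_jc_{ij}x_{ij},$$
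so that $c_B+c_L\le\Gamma$. All the constructions below take polynomial time.

**Claim B.1** *There is an assignment $\sigma$ feasible for $T\cup B$, and there are numbers $\tau_{sj}\ge0$ for $s\in L$ and $j\in N$, such that $\sum_j\tau_{sj}=\sigma(s)$, $\sum_s\tau_{sj}\le e_j$, and*
$$c(\sigma)+\sum_{s,j}\tau_{sj}c_{sj}\le2C(T)+c_B.$$

**Proof:** Let $\sigma^0$ attain $C(T)$. Form a flow with an arc $i\to j$ of value $\sigma^0_{ij}$ for each $i\in F$ and $j\in N$, and an arc $j\to b$ of value $x_{bj}$ for each $j\in N$ and $b\in B$. The total cost of this flow is $C(T)+c_B$.

Facilities of $L$ have no incoming arcs. Client $j$ has net inflow $e_j$, and facility $b\in B$ has net inflow $x(b)-\sigma^0(b)$. Decompose the flow into cycles, and into paths from vertices of positive net outflow to vertices of positive net inflow. Let $\mathcal P_1$ consist of the paths from $L$ to $B$, and $\mathcal P_2$ of the paths from $L$ to $N$.

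Obtain $\sigma$ by augmenting $\sigma^0$ along $\mathcal P_1$, as in Appendix A. The load of each $b\in B$ is then at most $\max(\sigma^0(b),x(b))\le u_b$. The load of each $s\in L$ falls to the total value of the paths of $\mathcal P_2$ that start at $s$. The shipping cost rises by at most the cost of $\mathcal P_1$.

Let $\tau_{sj}$ be the total value of the paths of $\mathcal P_2$ from $s$ to $j$. The two conditions on the sums of $\tau$ follow. By the triangle inequality, $\sum\tau_{sj}c_{sj}$ is at most the cost of $\mathcal P_2$. Finally, $\mathcal P_1$ and $\mathcal P_2$ together cost at most $C(T)+c_B$. ■

**Claim B.2** *There are anchors satisfying P1 and P2, and numbers $m_{ja}\ge0$, such that $\sum_am_{ja}=e_j$, $\sum_jm_{ja}\le D_a$, and*
$$\sum_{j,a}m_{ja}(c_{ja}+r_a)\le c_L+8\kappa\Gamma.$$

**Proof:** For each client $j$, put $\nu_j=\min(e_j,\kappa d_j)$. Let $(\nu_{ij})_{i\in L}$ consist of the $\nu_j$ units of $(x_{ij})_{i\in L}$ nearest to $j$, splitting one entry if necessary. Let $J=\{j:e_j<d_j/2\}$. Any $m_{ja}$ not defined below is zero.

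*Client anchors.* Make $j$ an anchor if $e_j\ge\kappa d_j$. Set $D_j=d_j$ and $\varphi_{ji}=\nu_{ij}$, and let $r_j$ be the largest $c_{ij}$ with $\nu_{ij}>0$. Put $m_{jj}=e_j$ if $j\notin J$, and $m_{jj}=e_j-\nu_j$ if $j\in J$.

In both cases $(1-2\kappa)m_{jj}\le e_j-\nu_j$. The $e_j-\nu_j$ remaining units are at distance at least $r_j$ from $j$. Hence

$$m_{jj}r_j\le\frac1{1-2\kappa}\sum_{i\in L}(x_{ij}-\nu_{ij})c_{ij}.\tag{14}$$

*Anchors in $B$.* For $j\in J$ and $b\in B$, put $\lambda_{jb}=x_{bj}/(d_j-e_j)$, so that $\sum_b\lambda_{jb}=1$. Set
$$m_{jb}=\lambda_{jb}\nu_j,\qquad\psi_{bi}=\sum_{j\in J}\lambda_{jb}\nu_{ij},\qquad D_b=\sum_jm_{jb}=\sum_{i\in L}\psi_{bi}.$$
Make $b$ an anchor if $D_b>0$. Let $(\varphi_{bi})_i$ consist of the $\kappa D_b$ units of $(\psi_{bi})_i$ nearest to $b$, and let $r_b$ be their largest distance from $b$.

Since $m_{jb}\le2\kappa x_{bj}$, we have

$$\sum_{j,b}m_{jb}c_{jb}\le2\kappa c_B.\tag{15}$$

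The other $(1-\kappa)D_b$ units of $(\psi_{bi})_i$ are at distance at least $r_b$ from $b$. Using $c_{bi}\le c_{bj}+c_{ij}$ and (15), we get

$$(1-\kappa)\sum_{b\in A\cap B}D_br_b\le\sum_{b,i}\psi_{bi}c_{bi}\le2\kappa c_B+\sum_{i,j}\nu_{ij}c_{ij}.\tag{16}$$

Combining (14), (15), and (16) gives
$$\sum_{j,a}m_{ja}(c_{ja}+r_a)\le\frac{c_L+4\kappa c_B}{1-2\kappa}\le c_L+8\kappa\Gamma.$$

Property P1 and the conditions on the sums of $m$ hold by construction. (A client that is not an anchor lies in $J$ and has $\nu_j=e_j$.) For P2, we have $\sum_a\varphi_{ai}\le2\sum_j\nu_{ij}\le2u_iy_i$. For a client anchor $j$, we also have $\varphi_{ji}\le x_{ij}\le d_jy_i$. ■

**Proof of Lemma 4.1:** Take $\sigma$ from Claim B.1 and the anchors from Claim B.2. Let $G=\{s\in L:\sigma(s)>0\}$ and $\ell_s=\sigma(s)$. Then $G\subseteq T$, so $|G|\le tk$. Define
$$q_{sa}=\sum_{j:\,e_j>0}\frac{\tau_{sj}}{\ell_s}\cdot\frac{m_{ja}}{e_j}.$$
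For each $s$, these numbers sum to one. Since $\sum_s\tau_{sj}\le e_j$, we have $\sum_s\ell_sq_{sa}\le\sum_jm_{ja}\le D_a$, which is P3.

The same bound and $c_{sa}\le c_{sj}+c_{ja}$ give
$$c(\sigma)+\sum_s\ell_s\rho_s\le c(\sigma)+\sum_{s,j}\tau_{sj}c_{sj}+\sum_{j,a}m_{ja}(c_{ja}+r_a)\le2C(T)+c_B+c_L+8\kappa\Gamma.$$
By Lemma 3.2(i), the right side is at most $(3+9\kappa)\Gamma$, which is P4. ■
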